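# Estimating the Optimum Is as Hard as Finding It: Tight Quantum Query Bounds for Game Values and the Lasso Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many quantum queries are needed to tell how well a learning problem can be solved, when no solution has to be returned. For the value of an $m\times n$ zero-sum game, to additive error $\varepsilon$, the best known bounds are $\Omega(\sqrt{(m+n)/\varepsilon})$ and $\tilde O(\sqrt{m+n}\,\varepsilon^{-5/2}+\varepsilon^{-3})$. We prove a lower bound of $\tilde\Omega(\sqrt{m+n}/\varepsilon^2)$. For the optimal loss of a $d$-dimensional Lasso problem, we prove a lower bound of $\tilde\Omega(\sqrt d/\varepsilon^{3/2})$, which was previously known only for finding a minimizer. Both bounds hold when the dimensions exceed $\exp(7\ln^2(1/\varepsilon))$, and they lose an arbitrarily small power of $\varepsilon$ when the dimensions exceed a suitable polynomial in $1/\varepsilon$. We also give a matching algorithm, which returns a solution along with its value. Our main tool is a pseudorandomness theorem: a noisy copy of an $O(\log(1/t))$-wise uniform string, with correlation $t$, cannot be told from a uniform string with $o(1/t^2)$ quantum queries.

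## 1 Introduction

We consider two instances of *value estimation*. In the first, an algorithm has quantum query access to the entries of $A\in[-1,1]^{m\times n}$. In the second, it has such access to $X\in[-1,1]^{N\times d}$ and $y\in[-1,1]^N$. It must output a number within $\varepsilon$ of, respectively,

$$
\operatorname{val}(A):=\min_{\mu\in\Delta_m}\max_{\nu\in\Delta_n}\mu^\top A\nu
\qquad\text{or}\qquad
\operatorname{opt}(X,y):=\min_{\|\theta\|_1\le1}\mathcal L(\theta),
$$

where $\mathcal L(\theta):=\|X\theta-y\|_2^2/N$ and $\Delta_m$ is the probability simplex.

Both numbers measure learnability. If the rows of $A$ are examples and its columns are weak hypotheses, then $\operatorname{val}(A)$ is the best margin that boosting can reach [9]. The number $\operatorname{opt}(X,y)$ is the error of the best $\ell_1$-bounded linear predictor. In some statistical settings, estimating the best error takes far less data than achieving it [15]. Quantum algorithms are good at estimating single numbers, so one might expect a similar saving here.

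**Existing work on quantum solvers.** Games can be solved classically in time $\tilde O((m+n)/\varepsilon^2)$ [11]. Quantum algorithms reduce the dimension factor to $\sqrt{m+n}$. Their accuracy dependence has improved from $\varepsilon^{-4}$ [17] and $\varepsilon^{-3}$ [1] to the bound $\tilde O(\sqrt{m+n}\,\varepsilon^{-5/2}+\varepsilon^{-3})$ of Bouland et al. [4]; see also [10]. Bouland et al. leave the optimal query complexity open. The strongest lower bound we know is $\Omega(\sqrt{\max(m,n)\min(m,n,1/\varepsilon)})$. It was proved for equilibria in [21, 24] and for the value in [21].

For the Lasso, Chen and de Wolf [7] find an $\varepsilon$-minimizer with $\tilde O(\sqrt d/\varepsilon^2)$ queries. They also show that finding one takes $\Omega(\sqrt d/\varepsilon^{3/2})$ queries.

**From solutions to values.** The lower bound of [7] hides many slightly biased features and argues that a minimizer reveals most of them. This says nothing about the optimal loss, which does not depend on where those features are.

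For the value, we need a single bit that cannot be computed without locating many hidden items. Parity is unavailable, since each item has very little effect on the optimum. A majority-like statistic is available, but amplitude estimation computes it quadratically faster than sampling does.

**Our proposed instances.** We let the bit be whether the hidden items are explained by a sparse combination of known features. Each feature in the combination is only weakly correlated with the hidden set. Amplitude estimation would detect any one of these correlations quickly if it knew which feature to test. We show that this speedup disappears when the features form a sample space with bounded independence.

### 1.1 Our contributions

All algorithms below succeed with probability at least $2/3$, and $\varepsilon$ is smaller than an absolute constant.

**Pseudorandomness against quantum queries.** Theorem 5 shows that a $2s$-wise uniform string, observed with correlation $t$, fools $q$ quantum queries with error $13qt(14qt^2/s)^{s/2}$. Corollary 6 deduces that the labels of a sparse logistic model look like independent noise.

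**Lower bounds for values.** Theorems 10 and 11 give the bounds $\tilde\Omega(\sqrt{m+n}\,\varepsilon^{-2+6/s})$ for games and $\tilde\Omega(\sqrt d\,\varepsilon^{-3/2+3/s})$ for the Lasso. They hold for every $s\le\ln(1/\varepsilon)$ once the dimensions are at least $\varepsilon^{-7s}$.

**Tightness.** Theorem 12 gives matching upper bounds. In particular, if $m,n,d\ge\exp(7\ln^2(1/\varepsilon))$, then the query complexities of the two values are

$$
\tilde\Theta\big(\sqrt{m+n}/\varepsilon^2\big)\qquad\text{and}\qquad\tilde\Theta\big(\sqrt d/\varepsilon^{3/2}\big).
$$

## 2 Preliminaries

**Notations.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $m,n,d$ and $1/\varepsilon$. The indicator vector of $W\subseteq[K]$ is $1_W$, and $x^J:=\prod_{b\in J}x_b$. A distribution on $\{\pm1\}^K$ is *$k$-wise uniform* if any $k$ coordinates are independent uniform signs.

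**Query model.** We count only queries to input entries. For $x\in\{\pm1\}^K$, a query is the map $O_x:|b\rangle\mapsto x_b|b\rangle$, where $b\in\{0,\dots,K\}$ and $x_0=1$. An algorithm alternates queries with fixed unitaries, then measures a projector $\Pi$. Its state after $\tau$ queries is a multilinear polynomial in $x$ of degree at most $\tau$.

The *advantage* of an algorithm between two input distributions is the absolute difference of its acceptance probabilities. We write $Q(f)$ for bounded-error quantum query complexity.

**Standard tools.** The lower bounds use the first fact below, and the algorithm uses the second.

**Fact 1.** For partial Boolean functions, $Q(f\circ g)=\Theta(Q(f)Q(g))$ [13, 14, 16]. Also, $Q(\mathrm{OR}_B)=\Omega(\sqrt B)$ [3]. For even $H$, let $\mathrm{MAJ}_H$ be $0$ on strings in $\{\pm1\}^H$ with sum $0$, and $1$ on those with sum $2$. Then $Q(\mathrm{MAJ}_H)=\Omega(H)$ [19].

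**Fact 2.**

(a) Consider the average, under a known distribution, of bounded numbers that each depend on $O(1)$ input entries. It can be estimated within $\tau$, with failure probability $\xi$, using $O(\tau^{-1}\log(1/\xi))$ queries [5].

(b) Suppose a unitary estimates each of $n$ numbers within $\tau$, with failure probability a sufficiently small polynomial in $\xi/n$. Then $O(\sqrt n\log(1/\xi))$ calls to it and its inverse find, with probability $1-\xi$, an index whose number is within $2\tau$ of the maximum [7, Theorem 2.4].

## 3 Pseudorandom labels from few features

We begin with the speedup that a hard instance must defeat.

**Example 3 (A known direction).** Fix $a\in\{\pm1\}^K$ with $K\gg t^{-2}$, and let $x$ have independent signs with means $ta_b$. A classical algorithm needs order $t^{-2}$ queries to distinguish $x$ from uniform. A quantum algorithm that knows $a$ needs only $O(1/t)$, by estimating $\langle a,x\rangle/K$. ◊

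### 3.1 Bounded independence with noise

**Definition 4 (Noisy copy).** For $t\in[0,1]$, a *$t$-correlated copy* of $a\in\{\pm1\}^K$ is a string $x\in\{\pm1\}^K$ whose coordinates are independent given $a$, with $\mathbb E[x_b\mid a]=ta_b$.

Bounded independence with noise was studied against classical tests by Haramaty, Lee and Viola [12]. We need the case of very small $t$, against quantum tests.

**Theorem 5.** *Let $s\ge1$ and let $a$ be $2s$-wise uniform. A $q$-query quantum algorithm distinguishes a $t$-correlated copy of $a$ from a uniform string with advantage at most*

$$13\,qt\left(\frac{14qt^2}{s}\right)^{s/2}.$$

**Proof sketch.** We purify the noise, as in the compressed oracle method [22], and expand the resulting state in powers of $\arcsin t$. The $r$-th coefficient has degree at most $r$ in $a$. For $r\le s$, its mean square can therefore be computed as if $a$ were uniform. It grows like $q^r$, rather than at the worst-case rate $q^{2r}$.

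Bounded independence does not control the higher coefficients. Instead, a hybrid argument in the style of [3] bounds the whole remainder by the low coefficients of the *intermediate* states. The proof is in Appendix A.

### 3.2 From weak correlations to logistic labels

Fix an integer $M$ and $0<\lambda\le\sqrt M$. Draw $a^1,\dots,a^M$ independently from a $2s$-wise uniform distribution, and set

$$
u:=\frac1{\sqrt M}\sum_{j=1}^Ma^j,\qquad w(z):=\frac1{1+e^{-\lambda(z-1/2)}},\qquad\bar w:=\mathbb E\,w(u_1).
$$

A *planted* set $W\subseteq[K]$ contains each $b$ with probability $w(u_b)$, independently given $u$. A *null* set contains each $b$ independently with probability $\bar w$.

**Corollary 6.** *With $q$ quantum membership queries, the advantage between a planted and a null set is at most*

$$13\,q\lambda\sqrt M\left(\frac{14q\lambda^2}{sM}\right)^{s/2}.$$

The proof adds one feature at a time and reduces each step to Theorem 5 by a random restriction. This way of combining small steps comes from polarizing random walks [6]; see also [20].

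## 4 Lower bounds

Both lower bounds embed the same Boolean problem. Let $K$ be a sufficiently large power of two, let $1\le s\le\log_2K$, and set

$$
\kappa:=2^{-30},\qquad\lambda:=4\ln(100K),\qquad D:=\sqrt{8sK\ln K},\qquad M:=\lfloor(\kappa K/D)^2\rfloor.
$$

Then $M=\Theta(K/(s\ln K))$, $\lambda\le\sqrt M$, and

$$\sqrt M\,D\le\kappa K.\tag{1}$$

Let $V\in\{\pm1\}^{K\times K}$ be a Hadamard matrix whose first row is all ones.

**Lemma 7.** *There is a multiset $\mathcal A\subseteq\{\pm1\}^K$ of size $K^{2s}$ whose uniform distribution is $2s$-wise uniform, with $\|Va\|_\infty\le D$ for all $a\in\mathcal A$.*

**Definition 8 (Learnability problem).** The partial function $F$ is defined on sets $W\subseteq[K]$ with $\big||W|-\bar wK\big|\le5\sqrt K$, as follows.

- $F(W)=1$ if there are $a^1,\dots,a^M\in\mathcal A$ such that $u=M^{-1/2}\sum_ja^j$ satisfies $\|u\|_\infty\le\sqrt\lambda$, $\|u\|_2^2\le100K$, and $u_b\ge1/4$ for all $b\in W$.
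- $F(W)=0$ if $|\langle a,1_W\rangle|\le2D$ for all $a\in\mathcal A$.

**Lemma 9.** *Every set in the domain of $F$ has $|W|\ge K/25$, the two cases are disjoint, and*

$$Q(F)\ge\frac{M^{1-3/s}}{14\lambda^2}.$$

We make each membership query expensive by hiding it among slightly biased strings, as in [7]. That is, we reduce from $F\circ\mathrm{OR}_B\circ\mathrm{MAJ}_H$. The proofs are in Appendix B.

### 4.1 Lower bound for the value of a game

In the hard game, the row player pays a small penalty for using rows outside $W$, and the column player chooses features from $\mathcal A$. The value is large when a mixture of features has a good margin on all of $W$. We take $K\approx\varepsilon^{-2}$, $B\approx m/K$ and $H\approx1/\varepsilon$.

**Theorem 10.** *Let $1\le s\le\ln(1/\varepsilon)$ be an integer and let $m,n\ge\varepsilon^{-7s}$. Estimating $\operatorname{val}(A)$ within $\varepsilon$ requires*

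$$\Omega\!\left(\frac{\sqrt{m+n}}{\varepsilon^{2-6/s}\log^4(1/\varepsilon)}\right)$$

*quantum queries, with an absolute implied constant.*

### 4.2 Lower bound for the optimal Lasso loss

Here the elements of $W$ give features that are weakly correlated with $y$. Using them incurs a quadratic error. Features from $\mathcal A$ cancel a constant fraction of this error if $F(W)=1$, and a much smaller fraction if $F(W)=0$. We take $K,H\approx1/\varepsilon$ and $B\approx d/K$.

**Theorem 11.** *Let $1\le s\le\ln(1/\varepsilon)$ be an integer and let $d\ge\varepsilon^{-3s}$. Estimating $\operatorname{opt}(X,y)$ within $\varepsilon$ requires*

$$\Omega\!\left(\frac{\sqrt d}{\varepsilon^{3/2-3/s}\log^4(1/\varepsilon)}\right)$$

*quantum queries, with an absolute implied constant, already for some $N=O(\varepsilon^{-2})$.*

Taking $s=\lfloor\ln(1/\varepsilon)\rfloor$ makes $\varepsilon^{1/s}$ a constant in both theorems.

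## 5 Matching upper bounds

Both problems reduce to finding $z$ with $\phi_i(z)\le\varepsilon$ for $n_0$ convex functions $\phi_i\le8$. There is one function for each pure strategy of the game, or for each signed feature of the Lasso. Solving the problem restricted to a set $S$ of strategies or features gives a point with $\phi_i(z)\le0$ for all $i\in S$. For games, this is the observation behind the double oracle method [18].

Algorithm 1 chooses these sets by Clarkson's reweighting scheme [8], applied recursively over accuracies. Set $\Lambda:=\lceil2\ln(2n_0)\rceil$, $R:=\Lambda^2$ and $T:=\Lambda^3$. The sample size $k(\gamma)$ is given in Appendix C.

> **Algorithm 1:** $\mathrm{Refine}(\gamma,S)$
>
> 1. If $\gamma\ge8$, return the solution of the problem restricted to $S$.
> 2. For $r=1,\dots,T$:
>    - Define implicitly $\ell_i:=\sum_{r'<r}(\phi_i(z_{r'})-\gamma/2)_+/(R\gamma)$.
>    - Draw independent uniform $\zeta_i\in[0,1]$. Find a small set $S_r$ containing every $i$ with $\zeta_i\le k(\gamma)e^{\ell_i}/n_0$.
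>    - Set $z_r:=\mathrm{Refine}(R\gamma,S\cup S_r)$.
> 3. Return $\frac1T\sum_rz_r$.

**Theorem 12.** *A quantum algorithm finds an $\varepsilon$-equilibrium of $A$, and $\operatorname{val}(A)$ within $\varepsilon$, with $\tilde O(\sqrt{m+n}/\varepsilon^2+\varepsilon^{-4})$ queries. A quantum algorithm finds an $\varepsilon$-minimizer of the Lasso, and $\operatorname{opt}(X,y)$ within $\varepsilon$, with $\tilde O(\sqrt d/\varepsilon^{3/2}+\varepsilon^{-4})$ queries.*

**Proof sketch.** The recursive call violates no constraint by more than $R\gamma$, so $T$ rounds of reweighting reach accuracy $\gamma$. A round costs $\tilde O(\sqrt{n_0}/\gamma^2)$ queries for games and $\tilde O(\sqrt{n_0}/\gamma^{3/2})$ for the Lasso. Each level has $T=R^{3/2}$ times as many rounds as the previous one, and each of its rounds is cheaper by at least that factor. The proof is in Appendix C.

## 6 Conclusion and future work

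In high dimension, a quantum algorithm saves at most logarithmic factors by reporting only the value of a game or the optimal Lasso loss. In particular, no algorithm estimates game values with $\tilde O(\sqrt{m+n}\,\varepsilon^{-c}+\operatorname{poly}(1/\varepsilon))$ queries for any $c<2$.

Three questions remain. First, our bounds do not match in moderate dimension, such as $m=n=\varepsilon^{-2}$, where the value might be easier than an equilibrium. Second, Theorem 12 counts queries and does not give a comparable gate count. Third, the proof of Theorem 5 uses the intermediate states of the algorithm, and we do not know whether the theorem holds for all bounded polynomials of degree $2q$.

## A Proofs for pseudorandom labels

### A.1 Proof of Theorem 5

A noisy copy of $a$ is also $2s$-wise uniform, and the acceptance probability has degree at most $2q$. So the advantage is zero if $q\le s$, and we assume $q>s$. Write the state after $\tau$ queries as

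$$
\psi_\tau(x)=U_\tau O_x\psi_{\tau-1}(x)=\sum_{|J|\le\tau}x^J\hat\psi_\tau(J).
$$

By Parseval's identity, $\sum_J\|\hat\psi_\tau(J)\|^2=1$.

**Purification.** Add $K$ qubits with Pauli operators $\mathsf X_b,\mathsf Z_b$. For $\omega\in\mathbb C$, define

$$
\mathsf Y_b:=\cos\omega\,\mathsf X_b+a_b\sin\omega\,\mathsf Z_b,\qquad
\Psi_\tau(\omega,a):=\sum_J\hat\psi_\tau(J)\otimes\prod_{b\in J}\mathsf Y_b\,|0^K\rangle.
$$

The $\mathsf Y_b$ commute and square to the identity, so we may substitute them for the $x_b$ in the recursion for $\psi_\tau$. With $\mathsf Y_0:=I$, this gives

$$
\Psi_\tau=U_\tau O(\omega)\Psi_{\tau-1},\qquad O(\omega):=\sum_{b=0}^K|b\rangle\langle b|\otimes\mathsf Y_b.\tag{2}
$$

For real $\omega$, the operator $O(\omega)$ is unitary, and all its derivatives in $\omega$ have norm at most one. Moreover, measuring the $\mathsf Y_b$ in the state $|0^K\rangle$ gives independent signs with means $a_b\sin\omega$. Hence $\|\Pi\Psi_q(\omega,a)\|^2$ is the acceptance probability on a $(\sin\omega)$-correlated copy of $a$.

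**The low coefficients.** For $S\subseteq[K]$, let $|S\rangle$ be the basis state with ones on $S$. Expanding the product,

$$
\Psi_\tau(\omega,a)=\sum_J\sum_{S\subseteq J}(\cos\omega)^{|S|}(\sin\omega)^{|J\setminus S|}\,a^{J\setminus S}\,\hat\psi_\tau(J)\otimes|S\rangle.\tag{3}
$$

Write $\Psi_\tau(\omega,a)=\sum_{r\ge0}\omega^rC_{\tau,r}(a)$. Each factor $a_b$ in (3) comes with a factor $\sin\omega$. Thus $C_{\tau,r}$ has degree at most $r$ in $a$.

Suppose first that $a$ is uniform. The terms of (3) are then orthogonal in mean square, because two distinct terms differ in $S$ or in $J\setminus S$. Since $|\cos\omega|^2+|\sin\omega|^2=\cosh(2\operatorname{Im}\omega)\le e^{2|\omega|^2}$,

$$
\mathbb E\|\Psi_\tau(\omega,a)\|^2=\sum_J\|\hat\psi_\tau(J)\|^2\big(|\cos\omega|^2+|\sin\omega|^2\big)^{|J|}\le e^{2q|\omega|^2}.
$$

Averaging over the circle $|\omega|^2=s/(2q)$ gives

$$\sum_r\Big(\frac s{2q}\Big)^r\,\mathbb E\|C_{\tau,r}(a)\|^2\le e^s.$$

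As $s/(2q)\le1$, it follows that

$$
\mathbb E\|C_{\tau,r}(a)\|^2\le(2eq/s)^s\qquad\text{for all }r\le s,\ \tau\le q.\tag{4}
$$

The left side of (4) is the mean of a polynomial of degree at most $2s$. Therefore (4) holds for every $2s$-wise uniform $a$.

**The remainder.** Now fix $\omega=\arcsin t$. Let $P_\tau:=\sum_{r\le s}\omega^rC_{\tau,r}$, and let $O_{\le k}$ be the degree-$k$ Taylor polynomial of $O$ at zero, evaluated at $\omega$. Comparing coefficients in (2),

$$
P_\tau=U_\tau\sum_{r\le s}O_{\le s-r}\,\omega^rC_{\tau-1,r}.
$$

Taylor's theorem gives $\|O(\omega)-O_{\le k}\|\le\omega^{k+1}/(k+1)!$. Since $U_\tau O(\omega)$ is unitary, we obtain, for every $a$,

$$
\|\Psi_\tau-P_\tau\|\le\|\Psi_{\tau-1}-P_{\tau-1}\|+\omega^{s+1}\sum_{r\le s}\frac{\|C_{\tau-1,r}\|}{(s+1-r)!}.
$$

We have $\Psi_0=P_0$ and $\sum_{k\ge1}1/k!<2$. Sum over $\tau$, and apply Minkowski's inequality with (4). For every $2s$-wise uniform $a$, this yields

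$$
\big(\mathbb E\|\Psi_q-P_q\|^2\big)^{1/2}\le\eta:=2q\omega\,(2eq\omega^2/s)^{s/2}.\tag{5}
$$

**Comparison.** The polynomial $\|\Pi P_q\|^2$ has degree at most $2s$ in $a$. Its mean is therefore the same under the given distribution and the uniform one. By (5), the values of $(\mathbb E\|\Pi\Psi_q\|^2)^{1/2}$ under these two distributions differ by at most $2\eta$. Both values are at most one, so their squares differ by at most $4\eta$.

A noisy copy of a uniform string is uniform, so $4\eta$ bounds the advantage. The theorem follows from $\omega\le\pi t/2$, $4\pi<13$ and $\pi^2e/2<14$. ∎

### A.2 Proof of Corollary 6

Put $t:=\lambda/\sqrt M$. For $0\le j\le M$, let

$$w_j(z):=\mathbb E\,w\big(z+(\sigma_{j+1}+\dots+\sigma_M)/\sqrt M\big),$$

where the $\sigma_i$ are independent uniform signs. In hybrid $j$, given $a^1,\dots,a^j$, each $b$ joins $W$ independently with probability $w_j(M^{-1/2}\sum_{i\le j}a^i_b)$. Hybrid $0$ is null, and hybrid $M$ is planted.

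Fix $j\ge1$ and condition on $a^1,\dots,a^{j-1}$. Let $z_b:=M^{-1/2}\sum_{i<j}a^i_b$, and define $p_b$ and $\delta_b\ge0$ by

$$p_b\pm\delta_b=w_j(z_b\pm M^{-1/2}).$$

Then $b$ joins $W$ with probability $p_b$ in hybrid $j-1$, and with probability $p_b+\delta_ba^j_b$ in hybrid $j$.

Both $\ln w$ and $\ln(1-w)$ are $\lambda$-Lipschitz. Averaging translates preserves this, so the same holds for $\ln w_j$ and $\ln(1-w_j)$. Hence

$$\delta_b\le\tanh(t)\min(p_b,1-p_b)\le t\min(p_b,1-p_b).$$

Given $x\in\{\pm1\}^K$, build $W$ by an independent choice for each $b$:

- With probability $p_b-\delta_b/t$, include $b$.
- With probability $1-p_b-\delta_b/t$, exclude $b$.
- With probability $2\delta_b/t$, include $b$ exactly when $x_b=1$.

A uniform $x$ yields hybrid $j-1$, and a $t$-correlated copy of $a^j$ yields hybrid $j$. Once the choices are fixed, one query to $x$ simulates one query to $W$. So Theorem 5 bounds the advantage between consecutive hybrids. Summing over the $M$ steps proves the corollary. ∎

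## B Proofs for lower bounds

### B.1 The Boolean problem

*Proof of Lemma 7.* Evaluate each polynomial of degree less than $2s$ over $\mathbb F_K$ at all $K$ points. Turn the values into signs with a fixed nontrivial additive character. This gives a $2s$-wise uniform multiset of size $K^{2s}$.

Multiply all its members coordinatewise by one uniformly random sign vector. This preserves $2s$-wise uniformity. By Hoeffding's inequality, some $|(Va)_k|$ exceeds $D$ with probability at most $2K^{2s+1}e^{-D^2/(2K)}=2K^{1-2s}<1$. ∎

*Proof of Lemma 9.* A normalized sum $u_1$ of independent signs is symmetric, with $\mathbb Eu_1^2=1$ and $\mathbb Eu_1^4\le3$. The Paley–Zygmund inequality gives $\Pr(u_1\ge1/2)\ge3/32$. Hence $\bar w\ge3/64$, and $|W|\ge K/25$ for large $K$.

If both cases held, (1) would give $K/100\le\langle u,1_W\rangle\le2D\sqrt M\le2\kappa K$, which is false.

Now draw a planted set using $\mathcal A$. Each of the following events has probability at most $1/100$.

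- The size condition fails. The events $b\in W$ are pairwise independent with mean $\bar w$, so Chebyshev's inequality applies.
- Some $b\in W$ has $u_b<1/4$. This has probability at most $Ke^{-\lambda/4}$.
- $\|u\|_\infty>\sqrt\lambda$. This has probability at most $2Ke^{-\lambda/2}$.
- $\|u\|_2^2>100K$. Here Markov's inequality applies.

Thus $F(W)=1$ with probability at least $0.96$.

For a null set, $|\mathbb E\langle a,1_W\rangle|\le D$, because $V$ has an all-ones row. Hoeffding's inequality gives $\Pr(|\langle a,1_W\rangle|>2D)\le2K^{-16s}$. A union bound over $\mathcal A$, together with Chebyshev's inequality for $|W|$, shows that $F(W)=0$ with probability at least $0.98$.

An algorithm for $F$ therefore has advantage greater than $1/4$. If it made $q\le M^{1-3/s}/(14\lambda^2)$ queries, Corollary 6 would bound its advantage by $13q\lambda\sqrt M\cdot M^{-3/2}\le1/\lambda<1/4$. ∎

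An input to $F\circ\mathrm{OR}_B\circ\mathrm{MAJ}_H$ consists of strings $h_{bc}\in\{\pm1\}^H$, for $b\in[K]$ and $c\in[B]$, each with sum $0$ or $2$. Call $(b,c)$ *marked* if its sum is $2$. Let $W$ be the set of those $b$ for which some $(b,c)$ is marked. By Fact 1 and Lemma 9, computing $F(W)$ takes

$$\Omega\big(M^{1-3/s}\lambda^{-2}\sqrt B\,H\big)\tag{6}$$

queries.

Both reductions first apply an independent uniform cyclic shift to each string. We keep the name $h_{bc}$ for the shifted string. For each fixed $r$, the signs $h_{bc}(r)$ are then independent. Their mean is $\Gamma:=2/H$ if $(b,c)$ is marked, and zero otherwise.

In both reductions, an entry query costs $O(1)$ queries to the strings. Each reduction fails with probability at most $1/100$ over the shifts, which a constant number of repetitions absorbs.

### B.2 Proof of Theorem 10

Since $\operatorname{val}(-A^\top)=-\operatorname{val}(A)$, we may assume $m\ge n$. Let $K$ be the largest power of two with $30\varepsilon\sqrt M\le1$. Then $M=\Theta(\varepsilon^{-2})$ and $1/\varepsilon\le K\le\varepsilon^{-7/3}$.

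Let $B:=\lfloor m/K\rfloor$, and let $H$ be the largest even integer not exceeding $\sqrt{M/\lambda}$. Thus $\Gamma\ge2\sqrt{\lambda/M}$. Index the rows by $[K]\times[B]$ and the columns by $\mathcal A\times[H]$, and set

$$
A_{(b,c),(a,r)}:=\tfrac13\big(a_b+\Gamma-h_{bc}(r)\big)\in[-1,1].
$$

There are at most $m$ rows and at most $K^{3s}\le n$ columns. Duplicate rows and columns to reach size $m\times n$.

**Case $F(W)=1$.** The column player chooses $(a^j,r)$, with $j$ and $r$ uniform. A marked row has $b\in W$, and its payoff is $u_b/(3\sqrt M)\ge1/(12\sqrt M)$. An unmarked row has payoff

$$\tfrac13\big(u_b/\sqrt M+\Gamma\big)\ge\tfrac13\sqrt{\lambda/M}.$$

Hence $\operatorname{val}(A)\ge1/(12\sqrt M)$.

**Case $F(W)=0$.** The row player picks one marked pair $(b,c_b)$ for each $b\in W$ and mixes these rows uniformly. For each $r$, the terms $\Gamma-h_{bc_b}(r)$ are independent and centered, with range of length two. By Hoeffding's inequality, their sum is at most $D$ for all $r$, except with probability $HK^{-4s}\le1/100$. On this event, (1) shows that every column has payoff at most

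$$\frac{2D+D}{3|W|}\le\frac{25D}K\le\frac{25\kappa}{\sqrt M}.$$

The bounds in the two cases differ by more than $1/(15\sqrt M)\ge2\varepsilon$. So an estimate of the value determines $F(W)$.

Finally, $M^{-3/s}\ge\varepsilon^{6/s}$ and $\sqrt B\,H=\Omega(\sqrt m/(\sqrt s\ln K))$. Substituting in (6) proves the theorem. ∎

### B.3 Proof of Theorem 11

Let $K$ be the largest power of two not exceeding $10^{-8}/\varepsilon$. Set $B:=\lfloor d/(2K)\rfloor$ and $H:=2\kappa K$, so that $\kappa\Gamma=1/K$.

The features are the pairs $(b,c)$ and the members of $\mathcal A$, padded to $d$ with idle features. There is at least one idle feature, because $K^{2s}<d/2$. The samples form two blocks, each indexed by $(k,r)\in[K]\times[H]$:

| | feature $(b,c)$ | feature $a$ | idle feature | label |
|---|---|---|---|---|
| Block 1 | $V_{kb}$ | $-\kappa(Va)_k/D$ | $0$ | $0$ |
| Block 2 | $\frac12+\kappa h_{bc}(r)$ | $\frac12$ | $\frac12$ | $1$ |

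All entries lie in $[-1,1]$. For $\|\theta\|_1\le1$, define

$$
p_b:=\sum_c\theta_{bc},\qquad g:=\frac\kappa D\sum_{a\in\mathcal A}\theta_aa,\qquad\sigma:=\sum_{(b,c)\text{ marked}}\theta_{bc}.
$$

Since $V^\top V=KI$,

$$
2\mathcal L(\theta)=\|p-g\|_2^2+\frac1H\sum_r\Big(1-\frac12\sum_i\theta_i-\kappa\sum_{b,c}\theta_{bc}h_{bc}(r)\Big)^2.\tag{7}
$$

**Case $F(W)=0$.** Let $\theta^-$ be the total absolute value of the negative coordinates of $\theta$. Then

$$\sum_i\theta_i\le1-2\theta^-\qquad\text{and}\qquad\sigma\le\langle p,1_W\rangle+\theta^-.$$

Using $z^2\ge z-1/4$, the second term of (7) is at least

$$\frac14+\theta^--\frac\sigma K\ \ge\ \frac14-\frac{\langle p,1_W\rangle}K.$$

Completing the square gives $\|p-g\|_2^2-\langle p-g,1_W\rangle/K\ge-|W|/(4K^2)$. The case assumption gives $\langle g,1_W\rangle\le2\kappa$. Hence

$$
2\operatorname{opt}(X,y)\ge\frac14-\frac{|W|}{4K^2}-\frac{2\kappa}K.\tag{8}
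$$

**Case $F(W)=1$.** Let $\alpha:=1/20000$. We construct $\theta\ge0$ in three steps.

1. For each $j\in[M]$, add weight $\alpha D/(\kappa K\sqrt M)$ to feature $a^j$. This gives $g=\alpha u/K$, and by (1) it uses total weight at most $\alpha$.
2. For each $b\in W$, put weight $p_b=g_b+1/(2K)>0$ on one marked pair $(b,c_b)$. Since $\|u\|_1\le10K$, this uses weight $\sigma\le10\alpha+1/2$.
3. Put the remaining weight on an idle feature, so that $\sum_i\theta_i=1$.

The properties of $u$ and the bound $|W|\ge K/25$ give

$$
\|p-g\|_2^2\le\frac{|W|}{4K^2}+\frac{100\alpha^2}K,\qquad
\sigma\ge\frac{|W|}{2K}+\frac\alpha{100},\qquad
\|p\|_2^2\le\frac1K.
$$

The second term of (7) equals

$$
\Big(\frac12-\frac\sigma K\Big)^2+\frac{\kappa^2}H\sum_r\Big(\sum_{b\in W}p_b\big(h_{bc_b}(r)-\Gamma\big)\Big)^2.
$$

Over the shifts, the last term has mean at most $\kappa^2/K$. It is therefore at most $100\kappa^2/K$ with probability at least $0.99$. On this event,

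$$
2\operatorname{opt}(X,y)\le\frac14-\frac{|W|}{4K^2}-\frac1K\Big(\frac\alpha{100}-100\alpha^2-100\kappa^2-\frac1K\Big).\tag{9}
$$

Here $\alpha/100-100\alpha^2=2.5\cdot10^{-7}$. In both cases, $|W|/(4K^2)=\bar w/(4K)\pm O(K^{-3/2})$. So for large $K$, (8) and (9) place $\operatorname{opt}(X,y)$ on opposite sides of a known interval of length $10^{-7}/K>2\varepsilon$. An estimate of the optimal loss therefore determines $F(W)$.

Finally, $\sqrt B\,H=\Omega(\sqrt{dK})$, $M=\Omega(K/(s\ln K))$, and $M^{-3/s}\ge\varepsilon^{3/s}$. Substituting in (6) proves the theorem. ∎

## C Proofs for upper bounds

Let $\phi_1,\dots,\phi_{n_0}\le8$ be convex functions on a convex set, and let $\beta\in\{1,2\}$. We use three properties.

- **(P1)** For every $S$ containing a fixed initial set $S_0$, the restricted solution satisfies $\phi_i(z)\le0$ for all $i\in S$.
- **(P2)** If $z$ is a known convex combination of restricted solutions, then $\phi_i(z)$ can be estimated within $\tau$ with $\tilde O(1/\tau)$ queries, coherently in $i$.
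- **(P3)** For $\varepsilon\le\gamma<8$, the set $\{(\phi_i(z))_i:\max_i\phi_i(z)\le R\gamma\}$ has an $\ell_\infty$-cover of radius $\gamma/4$ and size at most $e^{E(\gamma)}$, for a known $E(\gamma)=\tilde O(\gamma^{-\beta})$.

**Lemma 13.** *Assume (P1)–(P3). With probability at least $0.9$, $\mathrm{Refine}(\varepsilon,S_0)$ returns $z$ with $\max_i\phi_i(z)\le\varepsilon$. Outside the restricted problems, it makes $\tilde O(\sqrt{n_0}\,\varepsilon^{-1-\beta/2})$ queries. The sizes of all the sets $S_r$ sum to $\tilde O(\varepsilon^{-2})$.*

*Proof.* Depth $j$ of the recursion has accuracy $\gamma_j=\varepsilon R^j$. If $\gamma_j<8$, it contains $T^{j+1}$ rounds. So there are $\tilde O(\varepsilon^{-3/2})$ rounds in all. Let $1/\xi$ be thirty times their number, and set

$$k=k(\gamma):=\big\lceil2T\big(E(\gamma)+\ln(1/\xi)\big)\big\rceil.$$

Each round has three failure events, described below, of probability at most $\xi$ each. We argue on the event that none occurs.

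**Correctness.** We claim that $\mathrm{Refine}(\gamma,S)$ returns $z$ with $\phi_i(z)\le0$ on $S$ and $\phi_i(z)\le\gamma$ for all $i$. For $\gamma\ge8$ this follows from (P1). Assume it for $R\gamma$, and consider round $r$.

For each cover vector $c$, let $I_c:=\{i:c_i>\gamma/4\}$. Call $I_c$ *heavy* if $\sum_{i\in I_c}e^{\ell_i}\ge n_0/(2T)$. The set $S_r$ misses a given heavy set with probability at most $e^{-k/(2T)}$. So it meets all heavy sets, except with probability $\xi$.

By the inductive hypothesis, some cover vector $c$ is within $\gamma/4$ of $(\phi_i(z_r))_i$. Then

$$\{i:\phi_i(z_r)>\gamma/2\}\subseteq I_c\subseteq\{i:\phi_i(z_r)>0\}.$$

The last set is disjoint from $S_r$, so $I_c$ is not heavy. Only scores in $I_c$ increase in this round, each by at most one. Thus $\sum_ie^{\ell_i}$ increases by at most $(e-1)n_0/(2T)\le n_0/T$.

The total weight starts at $n_0$, so it never exceeds $2n_0$. In particular, $\ell_i\le\ln(2n_0)$ after all $T$ rounds. By convexity, the returned average satisfies

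$$\phi_i(z)\le\frac\gamma2+\frac{R\gamma\ln(2n_0)}T\le\gamma.$$

Convexity also gives $\phi_i(z)\le0$ on $S$.

**Finding $S_r$.** As in [2], we fix the random numbers first and then search for the sampled indices. Give index $i$ the key $\ell_i-\ln\zeta_i$. We must find every index whose key is at least $\ln(n_0/k)$. Call an index *near* if its key is at least $\ln(n_0/k)-1$.

Assign the indices independently and uniformly to $k$ buckets. The number of near indices in a bucket is a sum of independent indicators, with mean at most $(e/n_0)\sum_ie^{\ell_i}\le2e$. Except with probability $\xi$, each bucket therefore contains at most $k_0=O(\log(k/\xi))$ near indices.

By (P2), a key can be estimated within $1/2$ with $\tilde O(1/\gamma)$ queries. In each bucket, use Fact 2(b) to remove an index whose key is within one of the maximum. Do this $k_0$ times, or until the bucket is empty, with total failure probability $\xi$. While a required index remains in a bucket, every index removed from it is near. So all required indices are removed.

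Let $S_r$ consist of the removed indices. Then $|S_r|=\tilde O(\gamma^{-\beta})$. By Cauchy–Schwarz, the square roots of the bucket sizes sum to at most $\sqrt{n_0k}$. The round therefore costs $\tilde O(\sqrt{n_0}\,\gamma^{-1-\beta/2})$ queries.

**Totals.** Since $T=R^{3/2}$ and $\gamma_j<8$, we have $T^j\gamma_j^{-1-\beta/2}\le\varepsilon^{-1-\beta/2}$ and $T^j\gamma_j^{-\beta}=O(\varepsilon^{-2})$. Summing over the $O(\log(1/\varepsilon))$ depths gives both bounds. ∎

*Proof of Theorem 12 for games.* Let $z=(\mu,\nu,v)\in\Delta_m\times\Delta_n\times[-1,1]$. Use the function $v-(A\nu)_i$ for row $i$, and the function $(A^\top\mu)_j-v$ for column $j$. If all of them are at most $\varepsilon$, then $|v-\operatorname{val}(A)|\le\varepsilon$, and $(\mu,\nu)$ has duality gap at most $2\varepsilon$.

Let $S_0$ contain one row and one column. An exact equilibrium of the subgame on $S$, together with its value, gives (P1). Fact 2(a) gives (P2).

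For (P3), Hoeffding's inequality lets us replace $\mu$ and $\nu$ by empirical distributions of $O(\log n_0/\gamma^2)$ draws, changing each payoff by at most $\gamma/8$. We also round $v$ to a multiple of $\gamma/8$. This gives $E(\gamma)=\tilde O(\gamma^{-2})$, so $\beta=2$.

When an index joins $S$, we read its entries against the current members of $S$. Lemma 13 bounds both $|S|$ and the number of additions by $\tilde O(\varepsilon^{-2})$. The subgames therefore cost $\tilde O(\varepsilon^{-4})$ queries. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of Theorem 12 for the Lasso.* The loss is a quadratic form in $(\theta,-1)$ whose coefficients are averages of numbers in $[-1,1]$. With probability $0.99$, sampling $O(\log(2d)/\varepsilon^2)$ rows preserves every coefficient within $\varepsilon/4$. It then preserves the loss within $\varepsilon$ on the whole $\ell_1$ ball. So we may assume $N=\tilde O(\varepsilon^{-2})$, and we read all of $y$.

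Normalize the inner product on $\mathbb R^N$ by $1/N$. Let $\rho_1,\dots,\rho_{2d}$ be the vectors $\pm X_{\cdot j}-y$, which have norm at most two. For $z\in\Delta_{2d}$, the vector $\rho:=\sum_iz_i\rho_i$ ranges over all feasible residuals, and its loss is $\|\rho\|^2$. Define

$$\phi_i(z):=\langle\rho,\rho-\rho_i\rangle.$$

These functions are convex and at most $8$. If $\rho^\star$ is the optimal residual, then $\langle\rho^\star,\rho-\rho^\star\rangle\ge0$, and so

$$
\|\rho-\rho^\star\|^2\le\|\rho\|^2-\|\rho^\star\|^2\le2\langle\rho,\rho-\rho^\star\rangle\le2\max_i\phi_i(z).\tag{10}
$$

Let $S_0$ be any singleton. A minimizer of the loss among $z$ supported on $S$ satisfies (P1), by first-order optimality. We read each feature in full when it joins $S$, at a total cost of $\tilde O(\varepsilon^{-4})$ queries. The residuals are then known exactly, and Fact 2(a) gives (P2).

For (P3), we use the perceptron covering argument of [23]. Suppose $\max_i\phi_i(z)\le R\gamma$, and start from $\hat\rho=\rho^\star$. While some $i$ has $|\langle\rho-\hat\rho,\rho_i\rangle|>\gamma/8$, add $\pm(\gamma/32)\rho_i$ to $\hat\rho$, with the sign of that inner product. Each step decreases $\|\rho-\hat\rho\|^2$ by at least $\gamma^2/256$. By (10), there are at most $512R/\gamma$ steps, each with $4d$ choices.

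The final $\hat\rho$, together with $\|\rho\|^2$ rounded to a multiple of $\gamma/8$, determines every $\phi_i(z)$ within $\gamma/4$. Hence $E(\gamma)=\tilde O(1/\gamma)$, so $\beta=1$.

By Lemma 13 and (10), the output has loss within $2\varepsilon$ of the optimum. This loss can be computed from the features already read. Rescaling $\varepsilon$ completes the proof. ∎
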